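# EXACTLY WHEN DOES LATE SCALING FAIL TO UNDO DATA POLLUTION?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a recent model of AI adoption and evidence dilution, a large learner deployed at once can lead to clean evidence, while the same learner deployed later leaves the evidence degraded. This scaling–dilution race was proved for one parameter configuration and its small perturbations. We determine all parameters of the canonical model for which it occurs. For every pair of scales, the race occurs below an explicit curation threshold and fails above it, and we also settle the case of equality. The threshold does not depend on the lower scale, and it can be strictly smaller than the rate at which degraded equilibria disappear. The proof rests on a global result: the system has at most one periodic orbit, and that orbit is repelling. Under an explicit lower bound on the abandonment rate, we further prove that the critical switching time is unique and that no schedule between the two scales can recover once this time has passed. An example shows that some such condition is necessary.

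## 1 Introduction

Deployed models produce part of the evidence on which their successors are trained. Anonymous (2027) describes this feedback by a planar system for adoption and evidence dilution, driven by an exogenous learner scale. The main theorem of that paper (its Theorem 3) exhibits a race: from one initial state, immediate scaling leads to the clean equilibrium and delayed scaling does not.

That theorem fixes both scales, all three rates and the quality of unassisted production. Its proof uses trapping regions and a divergence bound tailored to those values. It therefore leaves open how much curation removes the race. It also leaves open whether the sharp switching deadline seen in its simulations is a general feature, and whether a better schedule could reverse the damage.

This paper answers the question: *For which parameters does the timing of scaling matter, and when is a delay irreversible?*

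**Related work.** Degradation under recursive training depends on how generated and real data are combined (Shumailov et al., 2024; Gerstgrasser et al., 2024). Recent models of AI adoption exhibit bistability and history dependence through skill erosion (Huang & Vishnoi, 2026; Frigerio et al., 2026; Lambiotte, 2026). To our knowledge, the example of Anonymous (2027) is the strongest previous result on the race itself. Our treatment of periodic orbits adapts a comparison method of Coppel (1989). Appendix A gives details.

**Our contributions.** We first describe the global dynamics at a fixed scale, for all parameters (Theorem 1). We then give a necessary and sufficient condition for the race, for all parameters and all pairs of scales (Theorem 2). This is our main result. Next, on an explicit parameter range containing the earlier example, we prove that the deadline is unique and that missing it is irreversible (Theorem 3). Finally, we show that slow adoption changes both the threshold and the effect of a long delay (Proposition 4).

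## 2 Model

**The canonical system.** Let $z$ be the dilution and $u$ the adoption share. Fix an adoption strength $\kappa>0$, an abandonment rate $\lambda>0$, a curation rate $\mu>0$ and an unassisted quality $q_{\rm hum}\in(0,1)$. At scale $s\ge0$, put
$$a=e^{-s},\qquad c=1-q_{\rm hum},\qquad b=c/a .$$
The canonical system of Anonymous (2027), on the forward-invariant square $S=[0,1]^2$, is
$$\dot z=-\mu z+u(1-z)(az-c)_+,\qquad \dot u=\kappa(1-az)(1-u)-\lambda u. \tag{1}$$
We keep that paper's relevance assumption, which reads $b<1$. Without it, $\dot z=-\mu z$ everywhere. Open sets are taken relative to $S$.

**Equilibria.** Write
$$f=(1-z)(az-c),\quad h=\kappa(1-az),\quad m=h+\lambda,\quad H=h/m,\quad \Gamma=Hf/z .$$
The clean equilibrium is $E_0=(0,\kappa/(\kappa+\lambda))$. The other, *active*, equilibria are the points $(z,H(z))$ with $z\in(b,1)$ and $\Gamma(z)=\mu$. On $(b,1)$ the function $\Gamma$ has a unique maximizer $z_c$, and we set $\mu_c=\Gamma(z_c)$. For $\mu\le\mu_c$ the active equilibria are $E_i=(z_i,u_i)$, $i=1,2$, with $z_1\le z_c\le z_2$. They coincide when $\mu=\mu_c$.

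Let $\mathcal C$ be the set of states converging to $E_0$. Let $\mathcal D$ be the interior of the set of states converging to $E_2$.

**Schedules and the race.** Fix $0\le s_{\rm low}<s_{\rm high}$. A *schedule* is a measurable function of time with values in $[s_{\rm low},s_{\rm high}]$. *Switching at $T$* means using $s_{\rm low}$ before time $T$ and $s_{\rm high}$ afterwards. We write $\varphi_t$ for the low-scale flow. When two scales are present, all other notation refers to $s_{\rm high}$ unless marked otherwise.

The *race occurs* if there are $x\in\mathcal C$, $T>0$ and $z^*>0$ such that every high-scale trajectory starting near $\varphi_T(x)$ satisfies $z(t)\ge z^*$ for all $t\ge0$. This is the conclusion of the earlier theorem, with its example-specific level $z^*\ge0.6$ replaced by any positive level.

## 3 Theoretical Results

**The persistence threshold.** The cubic equation
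$$\kappa(1-a\zeta)(c-a\zeta^2)=\zeta\bigl(\lambda+\kappa(1-a\zeta)\bigr)^2 \tag{2}$$
has exactly one root $\zeta\in(0,\sqrt b)$ (Lemma 1). Our results are governed by the condition
$$\mu\le\mu_c\quad\text{and}\quad z_2>\zeta. \tag{P}$$
To express it as a threshold, define
$$\boxed{\mu_\star(s)=\Gamma\bigl(\max\{z_c,\zeta\}\bigr).}$$
Since $\Gamma$ decreases on $[z_c,1)$, condition (P) holds for $\mu<\mu_\star$ and fails for $\mu>\mu_\star$. At $\mu=\mu_\star$ it holds exactly when $\zeta<z_c$.

**Global dynamics at a fixed scale.** An unstable $E_2$ could in principle be surrounded by an attracting oscillation, which would keep the evidence degraded. Our first theorem excludes this.

**Theorem 1 (Global dynamics).** *For all parameters of (1), the following hold.*

1. *There is at most one periodic orbit. If it exists, it is hyperbolic and repelling, and (P) holds.*
2. *If (P) fails, then $\mathcal C$ is open and has full measure in $S$. If $\mu>\mu_c$, then $\mathcal C=S$.*
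3. *If (P) holds, then $\mathcal D$ is nonempty and $\mathcal C\cup\mathcal D$ has full measure in $S$.*

The proof, in Appendix B.1, converts (1) into a Liénard equation. An inequality between two coefficients of a cubic then allows us to compare the expanding and contracting parts of any closed orbit.

**The exact range of the race.** We can now state the main result.

**Theorem 2 (Sharp scaling–dilution race).** *For all parameters and every pair $0\le s_{\rm low}<s_{\rm high}$, the race occurs if and only if (P) holds at $s_{\rm high}$. More precisely:*

1. *If (P) holds, there are $T>0$ and a nonempty open set of initial states from which immediate scaling converges to $E_0$, while switching at $T$ converges to $E_2$.*
2. *If (P) fails, then under any schedule eventually equal to $s_{\rm high}$, almost every initial state converges to $E_0$.*

In particular, an arbitrarily small gap between the scales produces the race throughout the range (P).

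*Proof sketch (see Appendix B.2).* By Theorem 1 and its proof, the boundary of $\mathcal D$ either contains $E_1$ or is the periodic orbit. In both cases we find a boundary point at which the low-scale flow crosses from the clean side. □

**The deadline.** Theorem 2 produces a harmful delay. We next describe all delays and all schedules, under the condition
$$\lambda\ge\min\left\{1,\tfrac12e^{1-s_{\rm high}}\right\}. \tag{3}$$
The proof uses only a consequence of (3): there is $\theta\in(0,2]$ with
$$\theta\lambda\le1-az_1,\qquad \kappa\theta(1-z_e)^2>\mu z_e,\qquad\text{where } z_e=1-(1-z_1)e^{-\theta u_1}. \tag{4}$$

**Theorem 3 (Unique and irreversible deadline).** *Let $\mu\le\mu_c(s_{\rm high})$ and assume (3), or more generally (4). Then (P) holds, and for every $s_{\rm low}\in[0,s_{\rm high})$ the following are true.*

1. *Each $x\in\mathcal C$ has a deadline $T^*(x)\in(0,\infty]$, which is finite on a nonempty open set. Switching at $T$ converges to $E_0$ if $T<T^*$, to $E_1$ if $T=T^*$, and to $E_2$ if $T>T^*$.*
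2. *There is $z^*>b$ such that, if the low scale is kept until a finite deadline $T^*(x)$, every subsequent schedule gives $z(t)\ge z^*$ for all $t\ge T^*(x)$.*
3. *From any state, if some schedule gives $z(t)\to0$, then so does switching at some $T\ge0$. On a nonempty open set of states, switching at $0$ fails but a later switch succeeds.*

The example of Anonymous (2027) has $\kappa=\lambda=0.5$, $\mu=0.02$, $q_{\rm hum}=0.95$ and $s_{\rm high}=1$, so it satisfies (3).

The switching-time simulation in that paper's Appendix C.1 uses $\kappa=\lambda=0.1$ instead. There $\Gamma(0.2)>0.04$, so $z_1<0.2$, and also $u_1<1/2$. With $\theta=1$ we get $1-z_e>0.48$, and (4) holds. Theorem 3 therefore proves that the transition observed there is the only one.

*Proof sketch (see Appendix B.3).* One combination of $\dot z$ and $\dot u$ does not depend on the scale. It shows that lowering the scale pushes states out of $\mathcal C$ above a single adoption level and into $\mathcal C$ below it. Joining the high-scale basin boundary to a low-scale orbit at that level gives a curve that no schedule can cross towards the clean side. □

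**Slow adoption.** Theorem 3 cannot hold without a condition on the rates.

**Proposition 4.**

1. *Fix $s$, $q_{\rm hum}$ and $\lambda/\kappa$. For all sufficiently small $\kappa$, we have $\mu_\star<\mu_c$.*
2. *Let $q_{\rm hum}=3/4$, $s_{\rm low}=0$, $e^{-s_{\rm high}}=0.36$, $\mu=0.004$ and $\kappa=\lambda\le1/2000$. The race occurs, but from almost every initial state all sufficiently late switches converge to $E_0$.*

## 4 Conclusion, Limitations, and Future Work

The curation threshold for the scaling–dilution race is $\mu_\star(s_{\rm high})$. Under (3) it equals $\mu_c(s_{\rm high})$, and the race takes the form of a single irreversible deadline. When adoption adjusts slowly, a long period of poor quality can instead suppress adoption for long enough that curation succeeds.

Our results concern the canonical link functions, whose algebra the proofs use, and we make no empirical claims. Theorem 2 is exact, but condition (4) is only shown to be sufficient for Theorem 3. The exact range of irreversibility remains open, as does the extension to other links.

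## Reproducibility Statement

Appendix B contains complete proofs. None relies on numerical integration or computer algebra.

## A Detailed Relation to Prior Work

**The adoption–dilution model.** The system, the function $\Gamma$, the rate $\mu_c$ and the count of equilibria are due to Anonymous (2027), as is the idea of a slanted trapping boundary. Theorem 5 of that paper allows $E_2$ to lose stability below $\mu_c$. It does not show that this happens, or describe the global dynamics when it does.

**Other adoption models.** Huang & Vishnoi (2026) represent a basin boundary as a graph and track its dependence on AI skill. Frigerio et al. (2026) exclude periodic orbits in their model with a Dulac function. Lambiotte (2026) studies how long a temporary advantage must last to lock in adoption. These works concern different equations.

**Tipping and control.** Changes of basin under parameter shifts are studied by Ashwin et al. (2017) and O'Keeffe & Wieczorek (2019). Sootla et al. (2014) study switching pulses through monotone systems theory. That theory does not apply directly to (1), whose off-diagonal Jacobian entries have opposite signs. The curve $\Psi=0$ in Appendix B.3 is the set where the available vector fields are collinear, a standard tool of planar control (Boscain & Piccoli, 2004).

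**Liénard equations.** In Lemma 3, the method of folding a closed orbit, comparing its halves and rescaling one of them is classical, and we follow the approach of Coppel (1989). What is new is Lemma 2, which supplies the method's hypotheses for every parameter value of (1).

## B Proofs for Section 3

We use the stable and center manifold theorems, together with the following facts about analytic planar fields with finitely many equilibria (Perko, 2001, Sections 2.11, 3.4 and 3.7).

- **(F1)** A compact $\omega$-limit set is an equilibrium, a periodic orbit, or a connected union of equilibria and orbits joining them. It meets a transversal segment at most once.
- **(F2)** A periodic orbit along which the divergence has positive integral is hyperbolic and repelling. A homoclinic loop at a hyperbolic saddle with positive trace is repelling, so it is not an $\omega$-limit set.
- **(F3)** For $\ddot y+\phi(y)\dot y+g(y)=0$, a zero $y_1$ of $g$ of order two is a saddle-node if $\phi(y_1)\neq0$ and a cusp if $\phi(y_1)=0$. If $\phi(y_1)\le0$, only one nonconstant orbit converges to it.

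### B.1 Proof of Theorem 1

**Lemma 1.** *We have $(\log\Gamma)''<0$ on $(b,1)$ and $z_c<\sqrt b$. Equation (2) has exactly one root $\zeta\in(0,\sqrt b)$. The trace of the Jacobian at $E_i$ has the sign of $\zeta-z_i$.*

*Proof.* On $(b,1)$, the function $H=1-\lambda/m$ is positive and concave, with $H'<0$. The function $f/z=a+c-az-c/z$ is positive, vanishes at both ends, has negative second derivative and is maximal at $\sqrt b$. This gives the claims about $\Gamma$.

At an active equilibrium the trace is $Hf'-\mu-m=H(c/z-az)-m$. This is negative for $z\ge\sqrt b$. For $z<\sqrt b$ it has the sign of $R-1$, where $R=h(c/z-az)/m^2$. Since $m>h$, $a\le 1$ and $b<1$,
$$(\log R)'=-\frac{\kappa a}{h}+\frac{2\kappa a}{m}-\frac{b+z^2}{z(b-z^2)}\le\frac1{1-z}-\frac{1+z^2}{z(1-z^2)}<0 .$$
Thus $R$ decreases from $\infty$ to $0$ on $(0,\sqrt b)$. Equation (2) says that $R=1$. □

**Liénard coordinates.** On the strip $b<z<1$, put
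$$\xi=\frac{z-b}{1-z},\qquad y=\log\xi,\qquad v=\dot y,\qquad n=\frac{\mu}{1-b}.$$
Then $v=(a-c)u-M$, where
$$M=(a-c)\frac{\mu z}{f}=n\Bigl(\xi+1+b+\frac b\xi\Bigr).$$
So $(z,u)\mapsto(y,v)$ is an analytic change of coordinates. Using $\dot u=h-mu$, we obtain
$$\dot y=v,\qquad \dot v=-g(y)-\phi(y)v,\qquad \phi=m+\frac{dM}{dy},\qquad g=mM-(a-c)h. \tag{5}$$
The function $g$ is $\mu-\Gamma$ times a positive analytic function. At an equilibrium the determinant is $g'$ and the trace is $-\phi$. Hence for $\mu<\mu_c$, the point $E_1$ is a saddle and $E_2$ has positive determinant. For $\mu=\mu_c$, the zero of $g$ has order two. We write $y_i$ for the coordinate of $E_i$.

Let $m_0,h_0$ and $m_1,h_1$ be the values of $m,h$ at $z=b$ and $z=1$ respectively. Then $m=(m_0+m_1\xi)/(1+\xi)$, and similarly for $h$. Therefore
$$\xi(1+\xi)\phi=n\xi^3+(n+m_1)\xi^2+(m_0-nb)\xi-nb,$$
$$\xi(1+\xi)g=n(m_0+m_1\xi)(\xi+1)(\xi+b)-(a-c)\xi(h_0+h_1\xi).$$
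By Descartes' rule, $\phi$ has a single zero $y_0$, where it changes from negative to positive. Since $\phi=m+n(\xi-b/\xi)$, we have $e^{y_0}<\sqrt b$.

Let $F(y)=\int_{y_0}^y\phi$, which tends to $+\infty$ at both ends. For $w>0$, define $y_-(w)<y_0<y_+(w)$ by $F(y_\pm)=w$, and set $r_\pm(w)=(g/\phi)(y_\pm(w))$.

**Lemma 2.** *(a) If $r_+(w)=r_-(w)>0$, then $r_-'(w)<0<r_+'(w)$ and $g(y_0)<0$. (b) If $y_1<y_0<y_2$, then $g/\phi$ is positive and increasing on $(y_1,y_0)$.*

*Proof.* For $C>0$, write $p(\xi)=\xi(1+\xi)(g-C\phi)=\sum_{i=0}^3p_i\xi^i$. Then
$$p_3=n(m_1-C),\qquad p_2\le n\bigl(m_0+(1+b)m_1-C\bigr),\qquad p_0=nb(m_0+C)>0 .$$
Suppose that $p$ has three positive roots, counted with multiplicity. Then $p_3<0$, so $C>m_1$, and hence $p_2<n(m_0+C)=p_0/b$. By Vieta's formulas, the product of the roots exceeds $b$ times their sum. Consequently:

$(*)$ *If $p$ has three positive roots, then any two of them have product greater than $b$.*

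(a) Let $C$ be the common value and $\xi_\pm=e^{y_\pm}$. From
$$0=\int_{y_-}^{y_+}\phi\,dy=\int_{y_-}^{y_+}m\,dy+M(y_+)-M(y_-)$$
we get $M(y_+)<M(y_-)$, which means $\xi_-\xi_+<b$. By $(*)$, the roots $\xi_\pm$ are simple and are the only positive roots. As $p_0>0$, the function $g-C\phi$ crosses zero downwards at $y_-$ and upwards at $y_+$. Evaluating it at $y_0$ gives $g(y_0)<0$. Finally, $r_\pm'=(g'-C\phi')/\phi^2$ evaluated at $y_\pm$.

(b) Both $g$ and $\phi$ are negative on $(y_1,y_0)$. For each $C>0$, the function $g-C\phi$ is positive at $y_1$ and negative at $y_0$, so it has one or three zeros between them, with multiplicity. Three is impossible by $(*)$, because $e^{y_0}<\sqrt b$. Thus $g/\phi$ takes each positive value exactly once, and it tends to $0$ at $y_1$. □

At a leftmost point of a compact invariant set of (5), we have $v=0$ and $g\le0$. Hence no such set exists if $\mu>\mu_c$, and otherwise every such set lies in $\{y\ge y_1\}$.

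A *loop* will mean either a periodic orbit or the closure of an orbit homoclinic to $E_1$ that lies in a compact $\omega$-limit set.

**Lemma 3.** *If a loop exists, then $y_1<y_0<y_2$. Every periodic orbit satisfies $\oint\phi\,dt<0$.*

*Proof.* The intervals $(y_1,y_2)$ and $(y_2,\infty)$ of the axis $v=0$ are transversals. By (F1), a loop consists of an upper and a lower graph over an interval $[y_L,y_R]$, with $y_1\le y_L\le y_2<y_R$.

*Step 1: folding.* Along each graph, $v^2/2+\int g\,dy$ has $y$-derivative $-\phi v$. Going once round the loop gives
$$\int_{y_L}^{y_R}\phi\cdot(v_{\rm upper}-v_{\rm lower})\,dy=0 .$$
In particular, $y_L<y_0<y_R$. Put $w_-=F(y_L)$, $w_+=F(y_R)$ and $\bar w=\min\{w_-,w_+\}$.

Let $\epsilon=1$ label the upper graph and $\epsilon=-1$ the lower one. For $w\in[0,w_\pm]$, let $V_\pm(w)$ be the value of $|v|$ on that graph at $y_\pm(w)$. We suppress $\epsilon$ from this notation. Then
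$$V_\pm'=-\frac{r_\pm}{V_\pm}-\epsilon,\qquad V_+(0)=V_-(0),\qquad V_\pm(w_\pm)=0,$$
and the integral identity becomes
$$\sum_\epsilon\int_0^{w_+}V_+\,dw=\sum_\epsilon\int_0^{w_-}V_-\,dw. \tag{6}$$

If $U>0$ solves $U'=-r/U-\epsilon$ for some function $r$, then
$$\bigl(e^A(V_+^2-U^2)\bigr)'=-2e^A(r_+-r),\qquad\text{where } A'=\frac{2\epsilon}{V_++U}. \tag{7}$$
Here $A$ is bounded, since $\int dw/V_+$ equals $\int\phi\,dt$ along an arc traversed in finite time.

Suppose that $r_+-r_-$ has no zero in $(0,\bar w)$. By (7) with $U=V_-$, the difference $V_+-V_-$ has one strict sign on $(0,\bar w]$, the same for both $\epsilon$. The smaller function also vanishes first, which contradicts (6). So there is a zero $w_*\in(0,\bar w)$.

If $y_0\ge y_2$, then $r_+(w_*)>0$ and $g(y_0)\ge0$, contrary to Lemma 2(a). Hence $y_1<y_0<y_2$.

*Step 2: ordering the halves.* Now let the loop be periodic, so that $y_L>y_1$. Put $w_2=F(y_2)$. By Lemma 2(b), $r_-$ is positive and decreasing on $(0,w_-]$, whereas $r_+\le0$ on $(0,w_2]$. By Lemma 2(a), each zero of $r_+-r_-$ in $(0,\bar w)$ is a strict upward crossing. So $w_*$ is unique, and $w_*>w_2$.

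By (7), $e^A(V_+^2-V_-^2)$ increases from $0$ on $(0,w_*)$ and decreases on $(w_*,\bar w)$. If $w_-\le w_+$, it is nonnegative at $\bar w$ and hence positive on $(0,\bar w)$, contradicting (6). Therefore
$$w_2<w_*<w_+<w_-,\qquad V_+>V_-\ \text{ on }(0,w_*]. \tag{8}$$

*Step 3: rescaling.* The function $G=V_-/(w-w_2)$ satisfies, on $(w_2,w_-)$,
$$(w-w_2)G'=-\frac KG-\epsilon-G,\qquad K=\frac{r_-}{w-w_2},\qquad K'<0 .$$
At a critical point of $G$, we have $(w-w_2)G''=-K'/G>0$, so every critical point is a strict minimum. But $G$ is positive and tends to $0$ at $w_-$, so a minimum would be followed by a maximum. Hence $G$ has no critical point and is decreasing.

Put $\rho=(w_+-w_2)/(w_--w_2)<1$. For $w\in[w_2,w_+]$, define
$$\hat w=w_2+\frac{w-w_2}{\rho},\qquad U(w)=\rho V_-(\hat w).$$
On $(w_2,w_*]$, we have $U=(w-w_2)G(\hat w)<V_-<V_+$. On $[w_*,w_+)$, the function $U$ solves $U'=-r/U-\epsilon$ with
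$$r(w)=\rho\, r_-(\hat w)<r_-(w)\le r_+(w).$$
Since $U(w_+)=V_+(w_+)=0$, equation (7) gives $U<V_+$ there too. Thus
$$\int_{w_2}^{w_+}\frac{dw}{V_+}<\int_{w_2}^{w_+}\frac{dw}{U}=\int_{w_2}^{w_-}\frac{dw}{V_-}.$$
Using (8) on $(0,w_2)$ as well, we conclude that
$$\oint\phi\,dt=\sum_\epsilon\left(\int_0^{w_+}\frac{dw}{V_+}-\int_0^{w_-}\frac{dw}{V_-}\right)<0 .\qquad\square$$

*Proof of Theorem 1.* Since $\dot z=-\mu z$ for $z\le b$, a state lies in $\mathcal C$ exactly when its orbit enters $\{z<b\}$. So $\mathcal C$ is open, and $\mathcal K=S\setminus\mathcal C$ is a compact forward-invariant subset of $\{z>b\}$. As $\dot z<0$ at $z=1$, limit sets in $\mathcal K$ lie in the strip where (5) holds. For $\mu>\mu_c$ this gives $\mathcal K=\emptyset$.

The divergence of (5) is $-\phi$. By Lemma 3 and (F2), every periodic orbit is hyperbolic and repelling. It surrounds $E_2$ and no other equilibrium. Two such orbits would bound an invariant annulus without equilibria. By (F1), a nonperiodic orbit in that annulus would approach a periodic orbit, which is impossible. Moreover, a periodic orbit forces $\phi(y_2)>0$, which is (P). This proves part 1.

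Let $\mu=\mu_c$. By Lemma 3 there are no loops, so every orbit in $\mathcal K$ converges to $E_1=E_2$. If (P) fails, (F3) shows that $\mathcal K$ is null. If (P) holds, this point is a saddle-node with a negative eigenvalue. It attracts an open half-neighborhood, and every orbit in $\mathcal K$ outside the strong stable manifold enters that half-neighborhood. So $\mathcal D\ne\emptyset$ and $\mathcal K\setminus\mathcal D$ is null.

Let $\mu<\mu_c$. By Lemma 1, $E_2$ is a sink if $z_2>\zeta$ and a source if $z_2<\zeta$. If $z_2=\zeta$, its eigenvalues are imaginary and there are no periodic orbits, so it is an attracting or repelling focus. Suppose that it attracts. A slight increase of $\mu$ makes it a source, while the return map still points inwards at a fixed small distance. This creates a periodic orbit when (P) fails, contradicting part 1. Thus $E_2$ attracts when (P) holds and repels otherwise.

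In either case, $E_2$ belongs to no larger limit set. A homoclinic loop has $\phi(y_1)<0$ by Lemma 3, so it is not a limit set, by (F2). By (F1), we obtain:

$(**)$ *Every orbit in $\mathcal K$ converges to $E_1$, converges to $E_2$, or is the periodic orbit.*

The stable manifold of the saddle $E_1$ and the periodic orbit are null sets. Parts 2 and 3 follow. □

### B.2 Proof of Theorem 2

Let $X_{a'}$ be the vector field at the scale with $e^{-s}=a'\in[a,1]$. On $\{z\ge b\}$,
$$X_{a'}=X_a+(a'-a)\,z\,\bigl(u(1-z),\,-\kappa(1-u)\bigr). \tag{9}$$
If a graph $z=\sigma(u)$ in this region is invariant under $X_a$, then on that graph the field $X_{a'}$ satisfies
$$\frac{d}{dt}\bigl(z-\sigma(u)\bigr)=(a'-a)\,\sigma\chi,\qquad \chi(u)=u(1-\sigma)+\kappa(1-u)\sigma'. \tag{10}$$
Below, "left" means smaller $z$.

**Lemma 4.** *Assume (P). The local stable manifold of $E_1$ (the strong stable manifold if $\mu=\mu_c$) is a graph $z=\sigma(u)$ with $\sigma'(u_1)<0$ and $\chi(u_1)>0$. States near $E_1$ and to the left of this graph lie in $\mathcal C$.*

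*Proof.* Let the eigenvalues at $E_1$ be $-\nu<0\le\nu'$. The second column of the Jacobian in $(z,u)$ is $(f,-m)^\top$. By the trace, its upper left entry is $m+\nu'-\nu$. The eigenvector for $-\nu$ therefore gives $\sigma'(u_1)=-f/(m+\nu')$. Using $u_1=h/m$,
$$\chi(u_1)\ge\frac{\kappa(1-z_1)}{m}\bigl[(1-az_1)-(1-u_1)(az_1-c)\bigr].$$
This is positive, because $z_1^2<b$ implies $az_1-c<az_1(1-z_1)\le1-az_1$.

In the coordinates (5), the manifold is tangent to $v=-\nu(y-y_1)$, and its left side is the lower side. Orbits starting near $E_1$ on that side leave along the branch of the unstable or center manifold with $y<y_1$. In the center case, this is because $\nu v=-g(y)(1+o(1))<0$ on that branch. They therefore enter $\{y<y_1,\ v<0\}$.

An orbit cannot leave this quadrant through $v=0$, where $\dot v=-g<0$. If it lay in $\mathcal K$, it would have a limit set in $\{y<y_1\}$, which is impossible. □

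*Proof of Theorem 2.* Suppose that (P) fails. Then $\mathcal C$ is dense, so the race does not occur. Under any schedule, Grönwall's inequality shows that the solution map over a finite time is bi-Lipschitz onto its image. The preimage of the null set $\mathcal K$ is therefore null. This proves part 2.

Suppose that (P) holds. It suffices to find $T>0$ such that the open set $\mathcal C\cap\varphi_T^{-1}(\mathcal D)$ is nonempty. The race then occurs with $z^*=b$.

First assume that $E_1\in\overline{\mathcal D}$, which is always so when $\mu=\mu_c$. By (10) and Lemma 4, $\varphi_{-T}(E_1)\in\mathcal C$ for small $T>0$. Hence $\varphi_T(\mathcal C)$ contains a neighborhood of $E_1$, and so it meets $\mathcal D$.

Now assume that $E_1\notin\overline{\mathcal D}$, so that $\mathcal D$ is the basin of the sink $E_2$. Its boundary is nonempty, compact, forward invariant and disjoint from $\mathcal C\cup\mathcal D$. By $(**)$, this boundary is the periodic orbit, which lies in $(0,1)^2$. The exterior of the orbit in $S$ is connected and contains $E_0$, so it misses $\mathcal D$. By Theorem 1, $\mathcal C$ is dense in this exterior.

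At the leftmost point $x_L$ of the orbit, the high-scale field has $\dot z=0$. By (9), the low-scale field has $\dot z>0$ there. For small $T>0$, the map $\varphi_{-T}$ therefore sends a neighborhood of $x_L$ into the exterior. The part of this neighborhood lying in $\mathcal D$ has a nonempty open image, which must meet $\mathcal C$. □

### B.3 Proof of Theorem 3

**Step 1: (3) implies (4).** Put $Q=1-az_1$, $\beta=\min\{1,\lambda\}$ and $\theta=\beta Q/\lambda$. Then $\theta\le Q\le1$, $\theta\lambda\le Q$ and $\kappa\theta=\beta u_1/(1-u_1)$. Since $z_1^2<b$,
$$\mu=au_1(1-z_1)(1-b/z_1)<au_1(1-z_1)^2 .$$
Writing $u$ for $u_1$, it therefore suffices to show that
$$(1-u)e^{2\theta u}\,az_e\le\beta. \tag{11}$$

If $\lambda<1$, then $\beta=\lambda\ge ea/2$ by (3), and (11) follows from $(1-u)e^{2u}\le e/2$.

If $\lambda\ge1$, we use $az_e\le1-Qe^{-\theta u}$. The left side of (11) is then at most $(1-u)e^u(e^{Qu}-Q)$. By convexity in $Q\in[0,1]$, we have $e^{Qu}-Q\le\max\{1,e^u-1\}$. Finally, $(1-u)e^u\le1$ and
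$$(1-u)e^u(e^u-1)\le\tfrac e2(1-e^{-1})<1 .$$

**Step 2: a barrier.** Put $\eta=-\log(1-z)$. The level curve of $\eta+\theta u$ through $E_1$ is
$$z=L(u)=1-(1-z_1)e^{-\theta(u_1-u)},\qquad 0\le u\le u_1 .$$
Along it, the field $X_{a'}$ gives
$$B(u):=\dot\eta+\theta\dot u=u(a'L-c)-\frac{\mu L}{1-L}+\theta\dot u,\qquad \dot u=\kappa(1-a'L)(1-u)-\lambda u .$$
We have $L'=-\theta(1-L)$ and $L''=-\theta^2(1-L)$. Hence $u(a'L-c)$ and $-\mu L/(1-L)$ are concave in $u$. So is $\dot u$, whose second derivative is $\kappa a'\theta(1-L)(\theta(1-u)-2)\le0$. Thus $B$ is concave.

By (4) and the identity $u_1/(1-u_1)=\kappa(1-az_1)/\lambda$,
$$B(u_1)=(a'-a)z_1\bigl(u_1-\kappa\theta(1-u_1)\bigr)\ge0,\qquad B(0)\ge\kappa\theta(1-z_e)-\frac{\mu z_e}{1-z_e}>0 .$$
Therefore
$$B>0\ \text{ on }[0,u_1)\quad\text{for every }a'\in[a,1]. \tag{12}$$
At the high scale, $\dot u$ is concave along $L$, positive at $u=0$ and zero at $u_1$. It also decreases in $z$. Hence
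$$\dot u>0\ \text{ at the high scale whenever } u<u_1\text{ and }z\le L(u). \tag{13}$$

On $\{z=z_1,\ u>u_1\}$, the high-scale field has $\dot z>0$. Together with (12), this shows that the closed region to the right of this segment and of $L$ is forward invariant at the high scale. It therefore lies in $\mathcal K$. It has positive measure, so (P) holds by Theorem 1.

**Step 3: the basin boundary.** We continue the two branches of the graph in Lemma 4 backwards in time, at the high scale.

The upper branch starts in $\{y<y_1,\ v>0\}$. It stays there in backward time, because $\dot v<0$ on $\{y<y_1,\ v=0\}$. In this region $u>\mu z/f>H$, so $\dot u<0$. The inequality $u>\mu z/f$ also keeps $z$ away from $b$ while $u\le1$. There is no equilibrium for the branch to approach, so it reaches $u=1$.

The lower branch starts in $\{z_1<z\le L(u)\}$, because nearby states to its left are in $\mathcal C$ while the graph of $L$ is in $\mathcal K$. In backward time it stays strictly left of $L$, by (12). It stays right of $z=z_1$, since $\dot z<0$ on $\{z=z_1,\ u<u_1\}$. By (13), it reaches $u=0$.

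Thus $\sigma$ extends to a $C^1$ function $[0,1]\to(b,1)$. Both sides of its graph are forward invariant, and the right side lies in $\mathcal K$. If $\mu<\mu_c$, the graph is the entire stable manifold of $E_1$ in $S$, and $E_2$ is on its right by (13).

A periodic orbit would surround $E_2$, and so would lie on the right. The states just outside it would then be in neither $\mathcal C$ nor $\mathcal D$, contrary to Theorem 1. So there is no periodic orbit. By Lemma 4, no orbit on the left converges to $E_1$. Statement $(**)$, which also holds for $\mu=\mu_c$, now gives
$$\mathcal C=\{z<\sigma(u)\},\qquad \mathcal D=\{z>\sigma(u)\}.$$

**Step 4: $\chi$ changes sign once.** For $b\le z<1$, $u<1$ and every $a'\in[a,1]$, direct substitution gives
$$\dot\eta+\frac{u\,\dot u}{\kappa(1-u)}=\Psi(z,u):=j(u)-\frac{\mu z}{1-z},\qquad j(u)=q_{\rm hum}u-\frac{\lambda u^2}{\kappa(1-u)}. \tag{14}$$
The function $\Psi$ does not depend on the scale, and it decreases strictly in $z$. Put $\psi(u)=\Psi(\sigma(u),u)$. On the graph, at the high scale,
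$$\chi\,\dot u=\kappa(1-\sigma)(1-u)\psi. \tag{15}$$

Let $u_1<u<1$. Since $\dot z>0$ at $(\sigma(u),u)$ and $\dot z<0$ at $(b,u)$, there is $z'\in(b,\sigma(u))$ with $\dot z=0$ at $(z',u)$. There $u=\mu z'/f(z')>H(z')$, so $\dot u<0$, and (14) gives $\Psi(z',u)<0$. Hence $\psi(u)<0$, and (15) gives $\chi(u)>0$. We also have $\chi(1)=1-\sigma(1)>0$ and $\chi(u_1)>0$.

On $[0,u_1)$, the functions $\chi$ and $\psi$ have the same sign, and $\psi(0)<0$. Let $\hat u$ be the largest zero of $\psi$ in $(0,u_1)$. By (14), on this interval
$$\psi'=j'+(\mu+j-\psi)\left(\frac{u}{\kappa(1-u)}-\frac{\psi}{\dot u}\right)=k+\alpha\psi,\qquad k=j'+\frac{u(\mu+j)}{\kappa(1-u)},$$
for a continuous function $\alpha$. In particular, $k(\hat u)=\psi'(\hat u)\ge0$.

We claim that $k>0$ on $(0,\hat u)$. The function $j$ is concave with $j(0)=0<j(\hat u)$, so it is positive on this interval. This proves the claim wherever $j'\ge0$. If $j'(u)<0$, then $j$ decreases on $[u,\hat u]$. On that interval the function
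$$\frac{1-u}{u}\,k=q_{\rm hum}\frac{1-u}{u}-\frac\lambda\kappa\cdot\frac{2-u}{1-u}+\frac{\mu+j}{\kappa}$$
is strictly decreasing, and it is nonnegative at $\hat u$. So again $k(u)>0$.

It follows that $e^{-\int\alpha}\psi$ increases strictly on $(0,\hat u)$. We have shown that
$$\chi<0\ \text{ on }[0,\hat u),\qquad \chi>0\ \text{ on }(\hat u,1]. \tag{16}$$

**Step 5: the irreversible region.** Let
$$\hat x=(\sigma(\hat u),\hat u),\qquad \Lambda=\{0\le u\le\hat u,\ \sigma(u)\le z\le L(u)\}.$$
On $\Lambda$ we have $\Psi\le0$. On its right edge, (12) and (14) give
$$\Bigl(\theta-\frac{u}{\kappa(1-u)}\Bigr)\dot u=B-\Psi>0$$
for every $a'\in[a,1]$. The bracket does not depend on $a'$, and it is positive by (13). So $\dot u>0$ on this edge, and hence throughout $\Lambda$, for every $a'$.

Orbits in $\Lambda$ are therefore graphs over $u$, with
$$\frac{d\eta}{du}=\frac{\Psi}{\dot u}-\frac{u}{\kappa(1-u)}. \tag{17}$$
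Among the scales in $[s_{\rm low},s_{\rm high}]$, the low scale minimizes $\dot u$. It therefore minimizes this slope.

Let $z=\Sigma(u)$ be the backward low-scale orbit from $\hat x$. By (10), the difference $\Sigma-\sigma$ solves a scalar linear equation in $u$ whose forcing term has the sign of $\chi$. It vanishes at $\hat u$, so (16) makes it positive for $u<\hat u$. By (12), the orbit cannot reach $L$ in backward time. It thus remains in $\Lambda$ until $u=0$.

Extend $\Sigma$ by setting $\Sigma=\sigma$ on $[\hat u,1]$. Since $\chi(\hat u)=0$, the result is $C^1$.

Put $d=z-\Sigma(u)$. At every scale in $[s_{\rm low},s_{\rm high}]$, we have $\dot d\ge0$ on $\{d=0\}$. This follows from (10) and (16) for $u\ge\hat u$, and from (17) for $u\le\hat u$. The fields are uniformly Lipschitz in $z$, so under every schedule $\dot d\ge-C_0|d|$ almost everywhere, for a constant $C_0$. Hence both $\{d\ge0\}$ and $\{d>0\}$ are forward invariant under every schedule. On both sets, $z\ge z^*:=\min\Sigma>b$.

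**Step 6: conclusion.** For $x\in\mathcal C$, let $T^*$ be the first time at which $\varphi_t(x)$ meets the graph of $\sigma$, with $T^*=\infty$ if it never does. By Theorem 2, $T^*$ is finite on a nonempty open set.

At a finite $T^*$, the derivative in (10) is nonnegative, so $u\ge\hat u$. Equality is impossible, because the low-scale orbit through $\hat x$ arrives along $\Sigma$, outside $\mathcal C$. Thus $d=0$ and $\dot d>0$ at $T^*$. It follows that $\varphi_T(x)\in\{d>0\}\subset\mathcal D$ for all $T>T^*$. With Step 3 this proves part 1, and the invariance of $\{d\ge0\}$ proves part 2.

If some schedule gives $z(t)\to0$, the initial state has $d<0$. If it lies in $\mathcal C$, switch at once. Otherwise it satisfies $\sigma(u)\le z<\Sigma(u)$, and so it lies in $\Lambda$. While its low-scale orbit stays in $\Lambda$, the rate $\dot u$ is bounded below by a positive constant. By uniqueness for (17), the orbit cannot meet $\Sigma$. Since $\Sigma(\hat u)=\sigma(\hat u)$, it enters $\mathcal C$ in finite time, and switching then succeeds.

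Finally, the nonempty open set $\{\sigma(u)<z<\Sigma(u)\}$ lies in $\mathcal D$, so immediate scaling fails there. This proves part 3. □

### B.4 Proof of Proposition 4

For part 1, note that $H$, $\Gamma$ and $z_c$ depend on $\kappa$ and $\lambda$ only through their ratio. As $\kappa\to0$ with this ratio fixed, $m\to0$. The expression $H(c/z-az)-m$ is therefore eventually positive at $z_c<\sqrt b$. By the proof of Lemma 1, $\zeta>z_c$, and hence $\mu_\star<\mu_c$.

For part 2, at the high scale we have $b=25/36$, $\max f/z=(\sqrt a-\sqrt c)^2=0.01$ and
$$\Gamma(\sqrt b)=0.01\cdot\tfrac7{17}>\mu .$$
So $z_2>\sqrt b>\zeta$, and the race occurs by Theorem 2.

At the low scale, $\Gamma(0.9)>0.006>\mu$. The upper equilibrium $E_2^{\rm low}$ therefore has $z>0.9$ and $u<1/11$. Start the high-scale system there. For $t\le200$, we have $u(t)\le1/11+\kappa t<0.2$, so
$$\dot z\le(0.2\cdot0.01-0.004)z=-0.002z .$$
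Thus $z(200)\le e^{-0.4}<25/36$, and $E_2^{\rm low}\in\mathcal C$.

By Theorem 1, almost every low-scale orbit converges to $E_0$ or to $E_2^{\rm low}$. Both points lie in the open set $\mathcal C$, so such an orbit lies in $\mathcal C$ at all sufficiently late times. □
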